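# The number of facilities needed to approximate a single-facility location problem with mixed norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The objective of the single-facility location problem with mixed norms is a weighted sum of distances to $m$ fixed facilities in $\mathbb R^n$, each measured in its own $p$-norm. We ask how many facilities must be kept, with new weights, to preserve this objective at every point up to a relative error $\epsilon\le 1/3$.

We determine the worst-case number up to a constant factor when the exponents range over a fixed interval $[a,b]$ with $1\le a<b<\infty$ and $n\ge\epsilon^{-4\max\{2,b\}}$. Its order is $\epsilon^{-2}\sqrt{\log n}$ if $b\le 2$, and $\epsilon^{-b}\sqrt{\log n/\log(1/\epsilon)}$ if $b>2$. General results on sums of norms give bounds that are at least linear in $n$.

The factor $\sqrt{\log n}$ is caused by the mixing of norms. It is absent when $a=b$, and for $a<b$ it persists even if new facilities and new exponents may be introduced.

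The optimal upper bound is an existence result. A randomized variant, which needs a point that is optimal within a factor 2, loses at most logarithmic factors in the size.

**Keywords:** single-facility location, mixed norms, coresets, sparsification of sums of norms, partial colouring.

## 1 Introduction

The single-facility location problem with mixed norms is the convex problem of minimizing

$$g(x)=\sum_{i=1}^m c_i\|x-B_i\|_{p_i},\qquad x\in\mathbb R^n, \tag{1}$$

for given facilities $B_i\in\mathbb R^n$, weights $c_i>0$ and exponents $p_i\ge1$. Chares and Glineur [6] model it with $nm$ three-dimensional power cones and solve it with a barrier of parameter $4nm$. Their experiments use up to $10\,000$ facilities with exponents drawn from $[1,3]$, and they identify the size of the formulation as its main drawback. They also note that individual terms of (1) become small relative to the sum when $m$ is large. This leads us to ask how many terms are really needed when each has its own norm.

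An *$\epsilon$-coreset* of (1) is a vector $\tilde c\in\mathbb R^m_+$ such that $\tilde g(x)=\sum_i\tilde c_i\|x-B_i\|_{p_i}$ satisfies

$$|\tilde g(x)-g(x)|\le\epsilon\, g(x)\qquad\text{for all }x\in\mathbb R^n. \tag{2}$$

Its *size* is the number of its nonzero entries. For $1\le a\le b<\infty$, let $m^*(n,\epsilon;a,b)$ be the least integer such that every instance in $\mathbb R^n$ with exponents in $[a,b]$ has an $\epsilon$-coreset of at most this size. Throughout, $0<\epsilon\le1/3$ and

$$r=\max\{2,b\},\qquad \delta=\frac1a-\frac1b,\qquad 
\delta_\epsilon=\begin{cases}\delta&\text{if } b\le2,\\ \min\{\delta,\,1/\log(1/\epsilon)\}&\text{if } b>2.\end{cases}$$

We prove that, with constants $c,C>0$ depending only on $b$,

$$c\,\epsilon^{-r}\Big(1+\sqrt{\delta_\epsilon\log n}\Big)\ \le\ m^*(n,\epsilon;a,b)\ \le\ C\,\epsilon^{-r}\Big(1+\sqrt{\delta_\epsilon\log n}\Big). \tag{3}$$

The upper bound holds for all $n$ (Theorem 4.4), and the lower bound holds for $n\ge\epsilon^{-4r}$ (Theorem 5.3). For the interval $[1,3]$ of [6] and $n\ge\epsilon^{-12}$, the answer therefore has order $\epsilon^{-3}\sqrt{\log n/\log(1/\epsilon)}$.

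## 2 Coresets for mixed $p$-norms

### 2.1 Related previous work on coresets

Coresets for median problems go back to Har-Peled and Mazumdar [11]. For the Euclidean case of (1), Cohen-Addad, Saulpic and Schwiegelshohn [8] obtained size $\epsilon^{-2}$ up to logarithmic factors. A lower bound $\Omega(\epsilon^{-2})$ in high dimension is proved in [7], and smaller coresets in low dimension are obtained by discrepancy methods in [12].

For a single exponent $1\le p<2$, Huang and Vishnoi [13] obtained size $\epsilon^{-4}$ up to logarithmic factors, and asked about larger $p$. Stable coresets [4, 5] also concern a single norm. They preserve comparisons between values of $g$, and need not satisfy (2).

Two approaches already apply to mixed norms. First, the terms of (1) become seminorms on $\mathbb R^{n+1}$ after homogenization. The theorem of Jambulapati, Lee, Liu and Sidford [14] then gives size $n\epsilon^{-2}$ up to logarithmic factors; see also [17, 18] for particular classes of norms. Bounds of this generality cannot be smaller than the dimension. Second, one can round each $1/p_i$ to a grid of step about $\epsilon/\log n$ and treat each class separately. For $b\le2$, together with [13], this gives size $\mathrm{poly}(1/\epsilon)\log n$. We know of no earlier sublogarithmic upper bound, and of no lower bound showing that the mixing of bounded exponents forces any dependence on $n$.

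Several of our tools are borrowed. Repeated partial colouring is an established way to sparsify, see for example [18]. The sum in (6) below is a bound on sensitivities in the sense of Langberg and Schulman [15], and has the form of Shtarkov's sum [20] for an exponential family. Subtracting a penalty inside a supremum, as in (8), is in the spirit of the offset complexities of [16]. Coordinate vectors, which we use as facilities when $b>2$, are the hard instance in [7].

### 2.2 Scaled norms

We write $\alpha_i=1/p_i$ and

$$\Gamma=1+\sqrt{\delta\log n},\qquad H(x)=\sum_i c_i\|x\|_{p_i}.$$

Logarithms are natural. The letters $C,c$ denote positive constants that depend only on $b$ and may change from line to line. Up to and including the proof of Theorem 4.4(i), they depend only on an upper bound for $b$.

By Hölder's inequality, for $x\ne0$ the smooth function $\phi_x(\alpha)=\log\|x\|_{1/\alpha}$ satisfies

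$$\phi_x\text{ is convex},\qquad 0\le\phi_x'\le\log n. \tag{4}$$

For $\gamma>0$ define the scaled norm $\|v\|_{p,\gamma}=(\gamma\sum_j|v_j|^p)^{1/p}$. Its logarithm is also convex in $1/p$, so

$$\|v\|_{p',\gamma}\le\max\{\|v\|_{p,\gamma},\|v\|_{p'',\gamma}\}\qquad\text{for }p\le p'\le p''. \tag{5}$$

## 3 A scheme to discard facilities

### 3.1 Splitting the exponents into cells

We first divide the facilities into at most $\Gamma$ groups, called *cells*. Each cell receives its own scaling and an error budget, and the budgets add up to at most a constant multiple of $H$. The cells depend on the weights and the exponents only.

**Lemma 3.1.** *There is a partition of $\{1,\dots,m\}$ into $G\le\Gamma$ sets $I_1,\dots,I_G$, possibly empty, and there are numbers $\gamma_k,S_k>0$ such that*

1. $\sum_{i\in I_k}c_i\gamma_k^{-\alpha_i}\le eS_k$ *for every $k$;*
2. $\sum_{k}S_k\max_{i\in I_k}\|x\|_{p_i,\gamma_k}\le C\,H(x)$ *for every $x$, where an empty maximum is $0$.*

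*Proof.* If $\delta=0$, take $G=1$, $\gamma_1=1$ and $S_1=\sum_ic_i$. Otherwise put

$$\Lambda(L)=\log\sum_ic_ie^{\alpha_iL},\qquad U(\alpha)=\min_{0\le L\le\log n}\big(\Lambda(L)-\alpha L\big).$$

The function $U$ is concave on $\mathbb R$, with slopes in $[-\log n,0]$. Since $\Lambda$ is convex, conjugate duality gives

$$\Lambda(L)=\sup_{\alpha\in\mathbb R}\,\big(U(\alpha)+\alpha L\big)\qquad\text{for }0\le L\le\log n.$$

Define the *gap* of an interval as the maximum on it of $U$ minus the chord of $U$. Going from left to right, choose $1/b=\beta_0<\dots<\beta_G=1/a$ so that each $J_k=[\beta_{k-1},\beta_k]$ has gap exactly 1, except the last, whose gap is at most 1. If the slope of $U$ drops by $\Delta_k$ inside $J_k$, the gap of $J_k$ is at most $|J_k|\Delta_k$. The construction therefore stops, and by the Cauchy–Schwarz inequality

$$G-1\le\sum_k\sqrt{|J_k|\Delta_k}\le\sqrt{\delta\log n}.$$

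Assign each index $i$ to one set $I_k$ with $\alpha_i\in J_k$. Write the chord over $J_k$ as $\log S_k-\alpha L_k$, where $0\le L_k\le\log n$, and put $\gamma_k=e^{-L_k}$.

The concave function $U(\alpha)+\alpha L_k$ equals $\log S_k$ at both ends of $J_k$. Its supremum over $\mathbb R$ is thus attained in $J_k$, and so $\Lambda(L_k)\le\log S_k+1$. This proves the first assertion. As $U$ lies above its chord on $J_k$, it also gives

$$\sum_{i\in I_k}c_ie^{-U(\alpha_i)}\le e. \tag{6}$$

For the second assertion, fix $x\ne0$ and let $\phi=\phi_x$. At an endpoint $\beta$ of $J_k$ we have $S_k\|x\|_{1/\beta,\gamma_k}=e^{U(\beta)+\phi(\beta)}$. By (5), it is enough to prove

$$\sum_{j=0}^Ge^{U(\beta_j)+\phi(\beta_j)}\le C\,H(x). \tag{7}$$

Fix $j$, and let $L$ attain the minimum that defines $U(\beta_j)$. The numbers $\mu_i=c_ie^{\alpha_iL-\Lambda(L)}$ form a probability vector with $\sum_i\mu_i\alpha_i=\Lambda'(L)$. Consider

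$$\Psi(\alpha)=\Lambda(L)-\alpha L-U(\alpha).$$

This function is convex and nonnegative, and it vanishes at $\beta_j$. It is therefore monotone on each side of $\beta_j$, and it changes by at least 1 across each $J_k$ of gap 1.

For $i\in I_k$, let $d_{ji}$ be the number of intervals lying between $\beta_j$ and $J_k$. Then $\Psi(\alpha_i)\ge d_{ji}-1$. Since $\mu_i=c_ie^{-U(\alpha_i)}e^{-\Psi(\alpha_i)}$, inequality (6) yields

$$\sum_i\mu_id_{ji}\le2\sum_{d\ge0}d\,e^{2-d}\le14.$$

The optimality of $L$ means that $(\Lambda'(L)-\beta_j)(L'-L)\ge0$ for all $L'\in[0,\log n]$. By (4) we may take $L'=\phi'(\beta_j)$. The tangent inequality for $\phi$ then gives

$$\begin{aligned}\sum_i\mu_i\big(\phi(\alpha_i)-\alpha_iL\big)&\ge\phi(\beta_j)-\beta_jL+\big(\phi'(\beta_j)-L\big)\big(\Lambda'(L)-\beta_j\big)\\&\ge\phi(\beta_j)-\beta_jL.\end{aligned}$$

By Jensen's inequality,

$$\sum_ie^{-d_{ji}}c_i\|x\|_{p_i}=e^{\Lambda(L)}\sum_i\mu_ie^{\phi(\alpha_i)-\alpha_iL-d_{ji}}\ge e^{U(\beta_j)+\phi(\beta_j)-14}.$$

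Summing over $j$ and using $\sum_je^{-d_{ji}}\le4$ proves (7). $\square$

### 3.2 The reduction scheme

The scheme takes a threshold $\bar M$ and a point $x^0$ with $g(x^0)\le2\min g$. We translate the data so that $x^0=0$. Below, $c_i$ denotes the current weight, facilities of weight zero are removed, and $M$ is the number that remain.

**while** $M>\bar M$

1. Compute the cells of Lemma 3.1 for the current weights.
2. For each cell with $|I_k|\ge M/(2\Gamma)$:
   - (a) Put $g_k=\sum_{i\in I_k}c_i\|B_i\|_{p_i}$. Call $i\in I_k$ *light* if
   $$c_i\gamma_k^{-\alpha_i}\le\frac{4eS_k}{|I_k|}\qquad\text{and}\qquad c_i\|B_i\|_{p_i}\le\frac{4g_k}{|I_k|}.$$
   - (b) Choose $\chi_i\in\{-1,0,1\}$ for each light index.
   - (c) Replace $c_i$ by $(1+\chi_i)c_i$ for each light index.

**end while**

The cells treated in step 2 contain at least $M/2$ indices. By Markov's inequality, at least half of the indices in each are light. It remains to choose the $\chi_i$ so that many equal $-1$ while the objective changes little.

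## 4 Proof of the upper bound

In Sections 4.1–4.4 we work with $N$ facilities of one cell, numbered so that $p_1\le\dots\le p_N$, and with a fixed scaling $\gamma$. We abbreviate

$$|v|_i=\|v\|_{p_i,\gamma},\qquad |v|_*=\max_{i\le N}|v|_i,\qquad\lambda=N^{1-1/r}\ge\sqrt N.$$

None of the estimates in these four subsections depends on $n$ or $\gamma$.

### 4.1 Gaussian tools

Let $\xi$ be a standard Gaussian vector in $\mathbb R^N$. For a bounded set $T\subset\mathbb R^N$, put

$$h_T(z)=\sup_{t\in T}|\langle z,t\rangle|,\qquad\omega(T)=\mathbb E\,h_T(\xi).$$

We call $\omega(T)$ the *width* of $T$. We use five known facts; see [3] for the inequalities behind the first two.

**(G1)** Suppose each $\varphi_i$ is $K$-Lipschitz and bounded by $K$ on the $i$-th coordinate projection of $T$. Then $\{(\varphi_i(t_i))_i:t\in T\}$ has width at most $K\sqrt N+2K\omega(T)$. This follows by subtracting one fixed element of the set and applying the Sudakov–Fernique inequality.

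**(G2)** If $T_1,\dots,T_K$ lie in the Euclidean ball of radius $\sigma$ about the origin, Gaussian concentration gives
$$\omega\Big(\bigcup_kT_k\Big)\le\max_k\omega(T_k)+\sigma\sqrt{2\log K}.$$

**(G3)** For fixed $u\in[0,1]^N$, the set of vectors $(u_it_i)_i$, where $t\in[0,1]^N$ is a monotone sequence, has width at most $4\sqrt N$. This follows from summation by parts and Doob's inequality.

**(G4)** (Royen [19].) The standard Gaussian measure of a finite intersection of origin-symmetric closed convex sets is at least the product of their measures.

**(G5)** (Gluskin [10], Giannopoulos [9]; see also [2].) There is an absolute constant $\eta>0$ with the following property. Every origin-symmetric closed convex subset of $\mathbb R^N$ with Gaussian measure at least $2^{-\eta N}$ contains a vector in $\{-1,0,1\}^N$ with at least $\eta N$ nonzero entries.

### 4.2 Estimating the powers of the distances

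As in the conic formulation of [6], raising a distance to the power $p_i$ separates the coordinates.

**Lemma 4.1.** *Let $J\subseteq\{1,\dots,N\}$. For $i\in J$, let $\theta_i\in[0,1]$ and let $A_i\in\mathbb R^n$ satisfy $|A_i|_i\le1$. Consider the vectors with entries $|\theta_ix-A_i|_i^{p_i}$ for $i\in J$ and $0$ elsewhere, where $x$ satisfies $|x|_i\le1$ for all $i\in J$. They form a set of width at most $C\lambda$.*

*Proof.* We may assume $J\neq\emptyset$. Let $\Phi(t)=\max_{i\in J}|t|^{p_i}$. This maximum is attained at the smallest or the largest exponent, so every admissible $x$ satisfies $\gamma\sum_j\Phi(x_j)\le2$. Define $\psi_{ij}$ by

$$|\theta_it-A_{ij}|^{p_i}=|A_{ij}|^{p_i}+\theta_i^{p_i}|t|^{p_i}+\psi_{ij}(t).$$

Set $t=x_j$, multiply by $\gamma$ and sum over $j$. The first term does not depend on $x$ and contributes at most $\sqrt N$ to the width. The sequence $|t|^{p_i}/\Phi(t)$ is monotone in $i$ for $t\ne0$, so by (G3) the second term contributes at most $8\sqrt N$.

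For the third term, put

$$Z_j(t)=\sum_{i\in J}\xi_i\psi_{ij}(t),\qquad W_j=\frac1N\sum_{i\in J}|A_{ij}|^{p_i}.$$

Since $\gamma\sum_jW_j\le1$ and $\gamma\sum_j\Phi(x_j)\le2$, it suffices to prove

$$\mathbb E\sup_{t\in\mathbb R}\big(|Z_j(t)|-\lambda\Phi(t)\big)\le C\lambda W_j. \tag{8}$$

If $W_j=0$, then $Z_j=0$ and (8) holds. Assume $W_j>0$, write $y_i=|A_{ij}|^{p_i}$, and drop the index $j$.

For $A\in\mathbb R$ and $1\le p\le r$, consider $f(s)=|s-A|^p-|s|^p$. Almost everywhere, $|f'(s)|\le C|A|^{p-1}$ if $|s|\le2|A|$. By the mean value theorem, $|f'(s)|\le C|A||s|^{p-2}$ if $|s|>2|A|$. With $y=|A|^p$ and $z=|s|^p$, this gives

$$|sf'(s)|\le C\min\{y,z\}^{1/p}\max\{y,z\}^{1-1/p}.$$

As a function of $y$, $z$ and $p$, the right-hand side is nondecreasing in $z$ and in $p$. Since $|\theta_it|^{p_i}\le\Phi(t)$ and $p_i\le r$, we obtain

$$|t\psi_i'(t)|\le C\Big(y_i^{1/r}\Phi(t)^{1-1/r}+y_i^{1-1/r}\Phi(t)^{1/r}\Big).$$

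From $\sum_iy_i=NW$ and $r\ge2$ it follows that

$$\Big(\sum_iy_i^{2/r}\Big)^{1/2}\le\sqrt N\,W^{1/r},\qquad\Big(\sum_iy_i^{2-2/r}\Big)^{1/2}\le\lambda W^{1-1/r}.$$

On either half-line, use $v=\Phi(t)/W$ as the variable. Then $|t\,dv/dt|\ge v$. Hence, for almost every $v$, the derivative $dZ/dv$ is a centred Gaussian variable with standard deviation at most

$$C\lambda W\big(v^{-1/r}+v^{-1+1/r}\big).$$

The function $Z$ is locally absolutely continuous in $v$ and vanishes at $0$. The expected supremum over this half-line is therefore at most

$$\mathbb E\int_0^\infty\Big(\Big|\frac{dZ}{dv}\Big|-\lambda W\Big)_+dv\le\lambda W\int_0^\infty\mathbb E\Big(C\big(v^{-1/r}+v^{-1+1/r}\big)|\xi_1|-1\Big)_+dv.$$

The last integral is bounded by a constant: use $(s-1)_+\le s$ for $v\le1$, and $(s-1)_+\le s^{2r}$ for $v>1$. Adding the two half-lines proves (8). $\square$

### 4.3 Estimating the distances at one scale

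The $p$-th root is not Lipschitz at zero, so the facilities close to $x$ need separate treatment. With a single norm, they would all lie near any one of them. With mixed norms this fails, and we use (5) instead.

Fix $w\in[0,1]^N$. For $\rho>0$ define

$$\kappa(d)=\min\{\tfrac12,(1-d)_+\},\qquad F_\rho(x)=\Big(w_i\,\kappa\big(|x-B_i|_i/\rho\big)\Big)_{i\le N}.$$

**Lemma 4.2.** *For each $\rho>0$ there are at most $CN^{2/5}$ subsets of $[0,1]^N$, each of width at most $C\lambda$, such that every vector $F_\rho(x)$, $x\in\mathbb R^n$, is a sum of at most three vectors from their union.*

*Proof.* After rescaling, assume $\rho=1$ and write $F=F_1$. The vector $F(x)$ is supported in

$$P(x)=\{i:|x-B_i|_i<1\}.$$

Let $F(x)_J$ denote $F(x)$ with its entries outside $J$ set to zero. For $y\in\mathbb R^n$ and an interval $J$ of indices, define

$$T(y,J)=\{F(x)_J:\ |x-y|_i\le2\text{ for all }i\in J\}.$$

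This set has width at most $C\lambda$. Indeed, its entries with $|B_i-y|_i>3$ vanish. To the other indices of $J$, apply Lemma 4.1 with $\theta_i=1$, $A_i=(B_i-y)/3$ and the point $(x-y)/3$. Then apply (G1) with $\varphi_i(v)=w_i\kappa(3v^{1/p_i})$, which is $6^b$-Lipschitz on $[0,\infty)$.

The triangle inequality and (5) give

$$i,k\in P(x)\cap P(y)\quad\Longrightarrow\quad|x-y|_l<2\ \text{ for all }i\le l\le k. \tag{9}$$

Let $s=\lceil N^{9/10}\rceil$. Let $T_0$ consist of all vectors $F(x)_J$ where $J$ is an interval with $|J\cap P(x)|\le4s$. These vectors have Euclidean norm at most $\sqrt s$.

For each pair $i\le k$ that is contained in some $P(y)$, fix one such point $y_{ik}$. By (9), a nonzero vector $F(x)_J\in T_0$ belongs to $T(y_{ik},[i,k])$, where $i$ and $k$ are the extreme elements of $J\cap P(x)$. There are at most $N^2$ pairs, so (G2) gives

$$\omega(T_0)\le C\lambda+2\sqrt{s\log N}\le C\lambda.$$

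The set $T_0$ contains $F(x)$ whenever $|P(x)|\le4s$.

For the other points $x$, let $\Pi(x)$ be the set of pairs $(i,k)$ with $i$ among the $s$ smallest and $k$ among the $s$ largest elements of $P(x)$. Choose a maximal set $Y$ of such points whose sets $\Pi(y)$ are pairwise disjoint. Then $|Y|\le(N/s)^2$.

Cut $\{1,\dots,N\}$ into $\lceil N/s\rceil$ blocks of at most $s$ consecutive indices. Our family consists of $T_0$ and of the sets $T(y,J)$, where $y\in Y$ and $J$ is a union of consecutive blocks. It has at most $1+4N^{2/5}$ members.

Suppose $|P(x)|>4s$. By maximality there are $y\in Y$ and $(i,k)\in\Pi(x)\cap\Pi(y)$. The interval $[i,k]$ has more than $2s$ elements, so the union $J$ of the blocks inside it is nonempty. By (9), $F(x)_J\in T(y,J)$. On each side of $J$ there are fewer than $2s$ elements of $P(x)$, so the two remaining parts of $F(x)$ lie in $T_0$. $\square$

### 4.4 Estimating the error within a cell

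**Lemma 4.3.** *Suppose $w\in[0,1]^N$ and $w_i|B_i|_i\le1$ for all $i$. There is a family $\mathcal T$ of at most $C\sqrt N$ subsets of $[0,2]^N$, each of width at most $C\lambda$, such that for all $\chi\in[-1,1]^N$ and $x\in\mathbb R^n$,*

$$\Big|\sum_i\chi_iw_i|x-B_i|_i\Big|\le C\big(1+h(\chi)\big)\big(1+|x|_*\big),\qquad\text{where } h(\chi)=\max_{T\in\mathcal T}h_T(\chi).$$

*Proof.* Write $d_i=|x-B_i|_i$. Both $R$ and $\rho$ denote integer powers of 2. The family consists of:

- the singleton $\{w\}$;
- the sets of Lemma 4.2 for $1/N\le\rho\le8N$;
- the set $V=\{(w_i|x|_i)_i:|x|_*\le1\}$;
- the sets $V_R=\{(w_i(d_i-4R)_+)_i:|x|_*\le R\}$ for $1\le R\le2N$.

It has at most $CN^{2/5}\log(2N)\le C\sqrt N$ members.

By (5), the sequence $|x|_i$ first decreases and then increases. For $|x|_*\le1$ it is thus a sum of two monotone sequences in $[0,1]^N$, and (G3) gives $\omega(V)\le8\sqrt N$.

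In $V_R$, the entries with $|B_i|_i\le3R$ vanish. For the others, put

$$\theta_i=\frac R{|B_i|_i}<\frac13,\qquad A_i=\frac{B_i}{|B_i|_i},\qquad v_i=\Big|\theta_i\frac xR-A_i\Big|_i^{p_i}.$$

Then $2/3\le v_i^{1/p_i}\le4/3$, and the $i$-th entry equals $(w_i|B_i|_iv_i^{1/p_i}-4Rw_i)_+$. On this range it is a $C$-Lipschitz function of $v_i$, bounded by $4/3$. Lemma 4.1 and (G1) give $\omega(V_R)\le C\lambda$.

We now prove the inequality. If $|x|_*>N$, use $\big|w_id_i-w_i|x|_i\big|\le1$ to get

$$\Big|\sum_i\chi_iw_id_i\Big|\le h(\chi)|x|_*+N\le\big(1+h(\chi)\big)|x|_*.$$

Otherwise let $R$ be the least power of 2 with $R\ge\max\{1,|x|_*\}$. The number $\rho\kappa(d/\rho)$ is the length of $[\rho/2,\rho]\cap[d,\infty)$. Hence, for $d\ge0$,

$$d=4R+(d-4R)_+-\sum_{\rho\le4R}\rho\,\kappa(d/\rho).$$

Substitute $d=d_i$, multiply by $\chi_iw_i$ and sum over $i$. The scales $\rho<1/N$ contribute at most 1 in total. By Lemma 4.2, each other scale contributes at most $3\rho h(\chi)$. The sum is therefore at most $(4R+1+24R)h(\chi)+1$ in absolute value, and $R\le2(1+|x|_*)$. $\square$

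### 4.5 Estimating the number of remaining facilities

Consider one round of the scheme. Let $g$ and $H$ refer to the current weights, and assume $g(0)\le4\min g$. The triangle inequality gives $H(x)\le g(x)+g(0)\le5g(x)$.

Take a cell $I_k$ treated in step 2. It has $N\ge M/(4\Gamma)$ light indices. Suppose first that $g_k>0$, and put

$$w_i=\frac{Nc_i\gamma_k^{-\alpha_i}}{4eS_k},\qquad\tau=\frac{g_k}{eS_k}.$$

For light indices, $w_i\le1$ and $w_i|B_i/\tau|_i\le1$. Lemma 4.3, applied to the facilities $B_i/\tau$ and the point $x/\tau$, gives

$$\Big|\sum_{i\text{ light}}\chi_ic_i\|x-B_i\|_{p_i}\Big|\le C\,\frac{1+h(\chi)}N\Big(g_k+S_k\max_{i\in I_k}\|x\|_{p_i,\gamma_k}\Big). \tag{10}$$

If $g_k=0$, all facilities of the cell are at the origin. Then (10) follows from Lemma 4.3 with $\tau=1$ and homogeneity in $x$.

Now sum (10) over the treated cells. We have $\sum_kg_k\le g(0)\le4g(x)$, and Lemma 3.1 bounds the sum of the second terms in the brackets by $CH(x)$. Thus the round changes $g$, at every point, by a relative amount of at most

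$$C\max_{\text{treated cells}}\frac{1+h(\chi)}N. \tag{11}$$

We can now state the upper bound.

**Theorem 4.4.** *Let $1\le a\le b<\infty$, $n\ge1$ and $0<\epsilon\le1/3$. With $C$ depending only on $b$:*

*(i)* $m^*(n,\epsilon;a,b)\le C\epsilon^{-r}\big(1+\sqrt{\delta\log n}\big)$;

*(ii) the same bound holds with $\delta_\epsilon$ in place of $\delta$.*

*Proof.* (i) Run the scheme with $\bar M=K\Gamma\epsilon^{-r}$, where $K$ is a large constant. Every treated cell then has $N\ge K/4$.

For $T\in\mathcal T$, the set $\{z:h_T(z)\le2\omega(T)\}$ is closed, convex and symmetric. By Markov's inequality, its Gaussian measure is at least $1/2$. By (G4), the intersection of these sets has measure at least $2^{-C\sqrt N}$, which exceeds $2^{-\eta N}$ when $K$ is large. So (G5) provides $\chi\in\{-1,0,1\}^N$ with $h(\chi)\le C\lambda$ and at least $\eta N$ nonzero entries. Replacing $\chi$ by $-\chi$ if necessary, at least $\eta N/2$ entries equal $-1$.

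With this choice, a round leaves at most $(1-\eta/8)M$ facilities. By (11), its relative error is at most $C(\Gamma/M)^{1/r}$. Since $M$ decreases geometrically and exceeds $\bar M$ at the start of each round, the errors add up to at most $CK^{-1/r}\epsilon$. This is at most $\epsilon/2$ for large $K$.

By induction, every intermediate objective lies between $1-\epsilon$ and $1+\epsilon$ times the original one. This also maintains the assumption $g(0)\le4\min g$, because $2(1+\epsilon)/(1-\epsilon)\le4$. The final weights form the required coreset.

(ii) Put $\ell=\log(1/\epsilon)$. Only the case $b>2$ and $\delta>1/\ell$ needs proof. Coresets of disjoint groups of facilities combine into a coreset of their union, so we may treat groups separately.

Divide the facilities with $p_i>2$ into classes $k=0,1,\dots$ according to

$$k/\ell\le\alpha_i-1/b<(k+1)/\ell.$$

In a nonempty class, the exponents are at most $b_k=(1/b+k/\ell)^{-1}$, where $2<b_k\le b-k/\ell$. The constant in (i) is uniform for $b_k\le b$. Class $k$ therefore has an $\epsilon$-coreset of size at most

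$$Ce^{-k}\epsilon^{-b}\Big(1+\sqrt{(\log n)/\ell}\Big),$$

and these bounds are summable over $k$.

By (i), the facilities with $p_i\le2$ have an $\epsilon$-coreset of size at most $C\epsilon^{-2}(1+\sqrt{\log n})$. This is within the claimed bound, because $\epsilon^{b-2}\sqrt\ell$ is bounded for fixed $b>2$. $\square$

The signs in this proof are not explicit. Random signs do almost as well.

**Theorem 4.5.** *Under the assumptions of Theorem 4.4, let a point $x^0$ with $g(x^0)\le2\min g$ be given. In step 2(b), draw independent uniform signs $\chi_i=\pm1$, and reverse all signs of the cell if fewer than half are negative. Take*

$$\bar M=K\,\Gamma\big(\epsilon^{-r}+\epsilon^{-2}\log(\Gamma/\epsilon)\big),$$

*with $K$ large enough in terms of $b$. With probability at least $0.99$, the scheme returns an $\epsilon$-coreset of size at most $\bar M$. It uses the positions of the facilities only through the $m$ distances $\|x^0-B_i\|_{p_i}$.*

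*Proof.* Reversing all signs does not change $h_T(\chi)$. Write $\xi_i=\chi_i|\xi_i|$ and apply Jensen's inequality to obtain $\mathbb E\,h_T(\chi)\le\sqrt{\pi/2}\,\omega(T)$. Changing one sign changes $h_T(\chi)$ by at most 4. The bounded differences inequality [3] then gives

$$h_T(\chi)\le C\lambda+\sqrt{24N\log M}$$

except with probability $M^{-3}$.

A round involves at most $CM$ sets $T$. By (11), except with probability $CM^{-2}$, its relative error is at most

$$C\Big((\Gamma/M)^{1/r}+\sqrt{\Gamma(\log M)/M}\Big).$$

Each round leaves at most $7M/8$ facilities. For large $K$, the errors therefore sum to at most $\epsilon/2$, and the failure probabilities sum to at most $0.01$. We conclude as in Theorem 4.4(i). $\square$

## 5 Matching lower bounds

### 5.1 Separating the norms

We construct about $\sqrt{\delta\log n}$ blocks of coordinates and as many weighted norms, so that each norm is mainly sensitive to its own block. Let $0\le\delta'\le\delta$, let $D\le\sqrt n$ be a positive integer, and put

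$$G=\max\Big\{1,\Big\lfloor\sqrt{\delta'(\log n)/6}\Big\rfloor\Big\}\ \ge\ c\big(1+\sqrt{\delta'\log n}\big). \tag{12}$$

**Lemma 5.1.** *There is $Q\ge9$ such that, for $0\le k<G$, one can choose exponents $q_k$ with $1/b\le1/q_k\le1/b+\delta'$, weights $u_k>0$, and linear maps $E_k:\mathbb R^D\to\mathbb R^n$ into disjoint blocks of coordinates, satisfying*

$$u_k\|E_jz\|_{q_k}=Q^{-(j-k)^2/2}\,\|z\|_{q_k,1/D}\qquad\text{for all }j,k,z. \tag{13}$$

*Proof.* For $G=1$, take $Q=9$, $q_0=b$, $u_0=D^{-1/b}$ and a coordinate embedding $E_0$. For $G\ge2$, put

$$\sigma=\delta'/G,\qquad\nu=\lceil9^{1/\sigma}\rceil\le e^{3/\sigma},\qquad Q=\nu^\sigma,$$

$$\frac1{q_k}=\frac1b+k\sigma,\qquad u_k=D^{-1/q_k}Q^{-k^2/2},\qquad t_j=\nu^{-j/b}Q^{-j^2/2}.$$

Let $E_jz$ consist of $\nu^j$ copies of $t_jz$. Since $\nu^{j/q_k}=\nu^{j/b}Q^{jk}$, identity (13) holds. The number of coordinates used is at most $D\nu^G\le De^{3G^2/\delta'}\le D\sqrt n\le n$. $\square$

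We shall also use

$$\sum_{j\ne k}Q^{-(j-k)^2/2}\le2\sum_{l\ge1}3^{-l^2}<1. \tag{14}$$

### 5.2 Approximation with arbitrary facilities

**Theorem 5.2.** *Let $1\le a\le b<\infty$ and $n\ge1$. There is an instance $g$ in $\mathbb R^n$ with exponents in $[a,b]$ that has the following property. If*

$$\tilde g(x)=\sum_{i=1}^M\tilde c_i\|x-\tilde B_i\|_{\tilde p_i},\qquad\tilde c_i>0,\quad\tilde B_i\in\mathbb R^n,\quad\tilde p_i\in[1,\infty],$$

*satisfies $g/2\le\tilde g\le2g$, then $M\ge c(1+\sqrt{\delta\log n})$, where $c>0$ is an absolute constant.*

*Proof.* Apply Lemma 5.1 with $\delta'=\delta$ and $D=1$, and let $g(x)=\sum_ku_k\|x\|_{q_k}$. We show that $M\ge G/32$. This is clear for $G=1$, so assume $G\ge2$.

Replacing $x$ by $sx$, dividing by $s$ and letting $s\to\infty$, we may assume that all $\tilde B_i=0$. At the points $x_j=E_j(1)$, relations (13) and (14) give $1\le g(x_j)\le2$.

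The $i$-th term of $\tilde g(x_j)$ is $f_i(j)=\tilde c_it_j\nu^{j/\tilde p_i}$, and it is at most 4. The sequence $\log f_i(j)$ has constant second difference $-\log Q$. If its maximum over $0\le j<G$ is at $j_0$, then within this range

$$f_i(j_0\pm l)\le4Q^{-l(l-1)/2}.$$

Hence $\sum_jf_i(j)\le16$, and $G/2\le\sum_j\tilde g(x_j)\le16M$. $\square$

### 5.3 Approximation by coresets

We now place a hard instance in each block. The errors in the different blocks can be given the same sign, so the number of blocks multiplies the dependence on $\epsilon$.

**Theorem 5.3.** *Let $1\le a\le b<\infty$, $0<\epsilon\le1/3$ and $n\ge\epsilon^{-4r}$. With $c>0$ depending only on $b$,*

$$m^*(n,\epsilon;a,b)\ge c\,\epsilon^{-r}\big(1+\sqrt{\delta_\epsilon\log n}\big).$$

*Proof.* Let $N$ be a power of 2 with $2\le N\le\epsilon^{-r}$, to be fixed at the end. Put $D=N$ if $b>2$, and $D=N^2$ if $b\le2$. Then $D\le\sqrt n$, and we apply Lemma 5.1 with $\delta'=\delta_\epsilon$.

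For each $k$ we shall choose vectors $A_{k1},\dots,A_{kN}\in\mathbb R^D$ with $\|A_{ki}\|_{q_k,1/D}=1$. The instance has the $GN$ facilities $E_kA_{ki}$, with exponents $q_k$ and weights $u_k/N$.

We test it at the points $x=\sum_kE_kz_k$ with $z_k\in\{-1,1\}^D$. By (13),

$$u_k\|x-E_kA_{ki}\|_{q_k}=\Big(\tau_k+\|z_k-A_{ki}\|_{q_k,1/D}^{q_k}\Big)^{1/q_k}=:d_{ki}(z_k),$$

where $\tau_k=\sum_{j\ne k}Q^{-q_k(j-k)^2/2}$. The number $\tau_k$ does not depend on the signs, and $\tau_k<1$ by (14). Thus $d_{ki}\le3$ and $g(x)\le3G$.

Write the weights of an $\epsilon$-coreset as $u_k(1/N+\zeta_{ki})$, and put

$$\mathcal E_k=\max_{z\in\{-1,1\}^D}\ \sum_i\zeta_{ki}\,\frac{d_{ki}(-z)-d_{ki}(z)}2.$$

Choose a maximizer $z_k$ for each $k$, and apply (2) at $x$ and at $-x$. This gives

$$\sum_k\mathcal E_k\le3\epsilon G. \tag{15}$$

We now choose the $A_{ki}$ so that, with $0<c_0\le1$ depending only on $b$,

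$$\mathcal E_k\ge c_0N^{-1/r}\sum_i|\zeta_{ki}|. \tag{16}$$

We drop the index $k$. In both cases we use that $d\mapsto d^q$ is $q3^{q-1}$-Lipschitz on $[0,3]$.

*Case $b>2$.* Let $A_i$ be $N^{1/q}$ times the $i$-th coordinate vector. With $y=N^{-1/q}$,

$$d_i(z)^q=\tau+1-1/N+(1-z_iy)^q.$$

Since $(1+y)^q-(1-y)^q\ge2y$, we have

$$\frac{d_i(-z)-d_i(z)}2=\Delta z_i\qquad\text{with }\Delta\ge\frac{y}{b3^b}.$$

Moreover $y\ge N^{-1/b}N^{-\delta_\epsilon}\ge e^{-b}N^{-1/b}$, because $N\le\epsilon^{-b}$ and $\delta_\epsilon\le1/\log(1/\epsilon)$. Taking $z_i$ to be the sign of $\zeta_i$ proves (16).

*Case $b\le2$.* We use the classical construction of four-wise independent signs [1]. Index the facilities by $i\in\mathbb F_N$ and the coordinates by $(u,v)\in\mathbb F_N^2$. With $\operatorname{Tr}$ the trace to $\mathbb F_2$, set

$$A_i(u,v)=(-1)^{\operatorname{Tr}(ui+vi^3)}.$$

These vectors are orthonormal for the averaged inner product. If $i+j=s\neq0$, then $i^3+j^3=s^3+sij$, so the two sums determine $\{i,j\}$. Consequently a product of four of the $A_i$ has mean zero unless its indices coincide in pairs. Thus $X=\sum_i\zeta_iA_i$ satisfies $\|X\|_{4,1/D}^4\le3\|\zeta\|_2^4$, and Hölder's inequality gives

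$$\|X\|_{1,1/D}\ge\|\zeta\|_2/\sqrt3.$$

Put $s_i=\langle z,A_i\rangle/D$. Bessel's inequality gives $\sum_is_i^2\le1$, and $d_i(z)^q=\tau+2^{q-1}(1-s_i)$. Hence $(d_i(-z)-d_i(z))/2=f(s_i)$, where

$$f(s)=\tfrac12\Big[\big(\tau+2^{q-1}(1+s)\big)^{1/q}-\big(\tau+2^{q-1}(1-s)\big)^{1/q}\Big].$$

The function $f$ is odd, and $f(s)\ge s/6$ on $[0,1]$. Uniformly in $q\in[1,2]$ and $\tau\in[0,1]$, it is bounded on $[-1,1]$ and has bounded first and second derivatives on $[-\frac12,\frac12]$. Therefore $|f(s)-f'(0)s|\le Cs^2$ on $[-1,1]$.

Take first $z=\pm A_i$, and then $z$ equal to the sign vector of $X$. This gives

$$\mathcal E\ge\frac{\|\zeta\|_\infty}6\qquad\text{and}\qquad\mathcal E\ge\frac{\|\zeta\|_2}{6\sqrt3}-C\|\zeta\|_\infty.$$

Together these imply $\mathcal E\ge c\|\zeta\|_2\ge cN^{-1/2}\|\zeta\|_1$, which is (16).

To conclude, note that each discarded facility has $|\zeta_{ki}|=1/N$. By (15) and (16), at most a fraction $3\epsilon N^{1/r}/c_0$ of the $GN$ facilities is discarded.

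If $(c_0/(6\epsilon))^r\ge2$, let $N$ be the largest power of 2 not exceeding this number. At least $GN/2$ facilities are then kept, and (12) gives the result. Otherwise $\epsilon^{-r}$ is bounded in terms of $b$, and the result follows from Theorem 5.2. $\square$

## 6 Concluding remarks

Theorems 4.4 and 5.3 prove (3). For bounded exponents and $n\ge\epsilon^{-4r}$, a single norm requires order $\epsilon^{-r}$ facilities in the worst case, and mixing the norms multiplies this by $1+\sqrt{\delta_\epsilon\log n}$.

Applied to a coreset, the formulation of [6] uses $\mathcal O\big(n\epsilon^{-r}(1+\sqrt{\delta_\epsilon\log n})\big)$ power cones, whatever the original number of facilities. Its barrier parameter has the same order. Since (2) holds everywhere, a minimizer of $\tilde g$ under any side constraints is optimal for $g$, under the same constraints, within a factor $(1+\epsilon)/(1-\epsilon)$. The size is polynomial in $1/\epsilon$, so the reduction is relevant for very many facilities and moderate accuracy. We have not tried to optimize the constants.

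Three questions remain open. We do not know whether the optimal size can always be reached in polynomial time. We have not determined $m^*$ when $n<\epsilon^{-4r}$. Finally, if the facilities may be moved, Theorems 4.4 and 5.2 settle the dependence on $n$ at fixed accuracy, but not the dependence on $\epsilon$.

## References

[1] N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7:567–583, 1986.

[2] N. Bansal and A. Nikolov. Discrepancy theory: An algorithmic and geometric perspective. arXiv:2608.00140, 2026.

[3] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence.* Oxford University Press, 2013.

[4] A. Carmel and R. Krauthgamer. Stable coresets: Unleashing the power of uniform sampling. arXiv:2509.22189, 2025.

[5] A. Carmel, R. Krauthgamer, and N. Petruschka. Optimal stable coresets for geometric median via uniform sampling. arXiv:2606.30348, 2026.

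[6] R. Chares and F. Glineur. An interior-point method for the single-facility location problem with mixed norms using a conic formulation. *CORE Discussion Paper* 2007/71, 2007.

[7] V. Cohen-Addad, K. G. Larsen, D. Saulpic, and C. Schwiegelshohn. Towards optimal lower bounds for $k$-median and $k$-means coresets. *Proceedings of STOC*, 2022.

[8] V. Cohen-Addad, D. Saulpic, and C. Schwiegelshohn. Improved coresets and sublinear algorithms for power means in Euclidean spaces. *Proceedings of NeurIPS*, 2021.

[9] A. Giannopoulos. On some vector balancing problems. *Studia Mathematica*, 122:225–234, 1997.

[10] E. D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Mathematics of the USSR-Sbornik*, 64:85–96, 1989.

[11] S. Har-Peled and S. Mazumdar. On coresets for $k$-means and $k$-median clustering. *Proceedings of STOC*, 2004.

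[12] L. Huang, R. Huang, Z. Huang, and X. Wu. On coresets for clustering in small dimensional Euclidean spaces. arXiv:2302.13737, 2023.

[13] L. Huang and N. K. Vishnoi. Coresets for clustering in Euclidean spaces: Importance sampling is nearly optimal. *Proceedings of STOC*, 2020. arXiv:2004.06263.

[14] A. Jambulapati, J. R. Lee, Y. P. Liu, and A. Sidford. Sparsifying sums of norms. *Proceedings of FOCS*, 2023. arXiv:2305.09049.

[15] M. Langberg and L. J. Schulman. Universal $\epsilon$-approximators for integrals. *Proceedings of SODA*, 2010.

[16] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *Proceedings of COLT*, 2015.

[17] N. S. Manoj and M. Ovsiankin. The change-of-measure method, block Lewis weights, and approximating matrix block norms. *Proceedings of SODA*, 2025.

[18] V. Reis and T. Rothvoss. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147, 2026.

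[19] T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East Journal of Theoretical Statistics*, 48:139–145, 2014.

[20] Yu. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3):175–186, 1987.
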